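# Confidence Transfer and Monotone Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Hsia's axiomatic characterization of confidence transfer, a conditioning scheme for possibility measures. His second axiom says exactly that the possibility gained by a proposition in normalization is a non-decreasing function of its possibility before normalization. The weights in his algorithm are the increments of that function. This yields both directions of the theorem without mass functions or focal elements, and it shows that his third axiom is redundant. It also exposes a boundary case, involving impossible worlds, in which the published statement fails; we determine that case exactly and correct it. We then use the same observation to find a confidence transfer other than Dempster's rule under which given marginals have a unique independent joint.

## 1 INTRODUCTION

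Possibility theory [Zadeh 78] describes a state of belief by grading worlds. Let $\Theta$ be the set of interpretations of finitely many propositional primitives. We identify a formula with its set of models, and a world $\omega$ with $\{\omega\}$. A *possibility distribution* is a function $\pi:\Theta\to[0,1]$ with maximum 1. Its *possibility measure* and its *confidence* (or necessity) measure are

$$\Pi(\beta)=\max_{\omega\in\beta}\pi(\omega),\qquad Co(\beta)=1-\Pi(\neg\beta),$$

with $\Pi(\bot)=0$. The functions $Co$ are also known as the *consonant belief functions* [Shafer 76].

On learning $\alpha$, we discard the worlds outside $\alpha$. The remaining values have maximum $\Pi(\alpha)$, which has to be brought back to 1. Dempster's rule does this by division, the minimum rule by raising only the best remaining worlds, and Yager's rule by adding a constant. *Confidence transfer* is a scheme that covers all three. The main theorem of Hsia [94, Theorem 2.2] characterizes it by three axioms, motivated by the expectation-based inference of Gärdenfors and Makinson [94].

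Hsia's proof is the only one we know of. It passes to the mass functions of the prior and the posterior, matches their two chains of focal elements, and groups the prior focal elements by their intersections with $\alpha$. One axiom bounds the first posterior mass, and another bounds the rest. The outcome is then restated for distributions, and the converse is not written out. Here we need none of these constructions. We move two terms across the inequality in the second axiom and read off the algorithm. The converse uses only the standard fact that a non-decreasing function commutes with finite maxima.

Other axiomatic studies single out particular rules. Benferhat and Kreinovich [16] characterize the minimum rule, and Houssineau and Chérief-Abdellatif [26] characterize product-based updating. Closer to our treatment of independence is the work of Fonck [94] and de Cooman [97], surveyed by Vejnarová [99], where conditioning is defined by a triangular norm. We borrow that idea in Section 3, but the main theorem does not depend on it.

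Section 2 proves the main theorem and settles the boundary case. Section 3 treats Hsia's other theorem, on independence, together with a question that he left open. Section 4 sums up.

## 2 A DIRECT DERIVATION OF CONFIDENCE TRANSFER

Fix a possibility measure $\Pi$ and a proposition $\alpha$ with $\Pi(\alpha)>0$. (Hsia takes $\Pi$ to represent an expectation ordering; we allow any $\Pi$.) Let $\Pi(\cdot\mid\alpha)$ be a candidate posterior, and put $Co(\beta\mid\alpha)=1-\Pi(\neg\beta\mid\alpha)$. Hsia's axioms require the following, for all $\beta$ and $\gamma$.

(**D1**) $\Pi(\cdot\mid\alpha)$ is a possibility measure, that is, $Co(\cdot\mid\alpha)$ is consonant.

(**D2**) $Co(\alpha\supset\beta)\ge Co(\alpha\supset\gamma)$ implies
$Co(\beta\mid\alpha)-Co(\gamma\mid\alpha)\ \ge\ Co(\alpha\supset\beta)-Co(\alpha\supset\gamma)$.

(**D3**) $Co(\beta\mid\alpha)\ge Co(\beta)-Co(\neg\alpha)$.

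Define the *gain* of $\beta$ to be

$$G(\beta)=\Pi(\beta\mid\alpha)-\Pi(\alpha\wedge\beta).$$

Replace $\beta$ and $\gamma$ by their negations in the axioms, and use $Co(\alpha\supset\neg\beta)=1-\Pi(\alpha\wedge\beta)$. Then (D2) and (D3) become, respectively,

$$\Pi(\alpha\wedge\beta)\le\Pi(\alpha\wedge\gamma)\ \Longrightarrow\ G(\beta)\le G(\gamma), \tag{I}$$

$$\Pi(\beta\mid\alpha)\le\Pi(\beta)+1-\Pi(\alpha). \tag{II}$$

Let $p_1<\dots<p_n=\Pi(\alpha)$ be the values of $\pi$ on $\alpha$, and put $p_0=0$. As $\beta$ varies, $\Pi(\alpha\wedge\beta)$ ranges over $L=\{p_0,\dots,p_n\}$. Note that $p_1$ may equal $p_0$.

**Lemma 2.1.** (D2) holds if and only if there is a non-decreasing function $g:L\to\mathbb R$ such that, for all $\beta$,

$$\Pi(\beta\mid\alpha)=\Pi(\alpha\wedge\beta)+g\big(\Pi(\alpha\wedge\beta)\big). \tag{III}$$

**Proof:** ($\Rightarrow$) Applying (I) in both directions shows that $G(\beta)$ depends only on $\Pi(\alpha\wedge\beta)$. By (I) again, the dependence is non-decreasing. ($\Leftarrow$) Since $g$ is non-decreasing, (III) gives (I). □

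We now state Hsia's algorithm. The last sentence of the statement is our addition.

**Confidence transfer (the algorithm).** Choose weights $c_1,\dots,c_n\ge0$ with sum $1-\Pi(\alpha)$. Output the possibility measure with distribution

$$\pi(\omega\mid\alpha)=\begin{cases}p_i+c_1+\dots+c_i&\text{if }\omega\in\alpha\text{ and }\pi(\omega)=p_i,\\ 0&\text{if }\omega\notin\alpha.\end{cases} \tag{IV}$$

The weights are *admissible* if $c_1=0$ whenever $p_1=0$, that is, if impossible worlds stay impossible.

*From the axioms to the algorithm.* Assume (D1) and (D2), and take $g$ from Lemma 2.1. Putting $\beta=\bot$ and $\beta=\top$ in (III) gives $g(p_0)=0$ and $g(p_n)=1-\Pi(\alpha)$. Hence the increments

$$c_i=g(p_i)-g(p_{i-1})$$

are non-negative and sum to $1-\Pi(\alpha)$, and $c_1=0$ if $p_1=p_0$. Putting $\beta=\omega$ in (III) gives (IV).

*From the algorithm to the axioms.* Given admissible weights, put $g(p_i)=c_1+\dots+c_i$ for $0\le i\le n$. Admissibility makes $g$ well defined, and $g$ is non-decreasing from $g(0)=0$ to $g(p_n)=1-\Pi(\alpha)$. The values in (IV) are non-negative with maximum 1, so (D1) holds. Formula (IV) says that (III) holds for single worlds. Since $t\mapsto t+g(t)$ is non-decreasing, taking the maximum over $\omega\in\beta$ gives (III) for every $\beta$ (for $\beta=\bot$ both sides are 0). So (D2) holds by Lemma 2.1. Finally, $\Pi(\alpha\wedge\beta)\le\Pi(\beta)$ and $g\le1-\Pi(\alpha)$, so (III) implies (II), which is (D3).

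The first direction made no use of (D3). We have therefore proved the following.

**Theorem 2.2. (Characterization of confidence transfer)**

Let $\Pi$ be a possibility measure with $\Pi(\alpha)>0$. The measures $\Pi(\cdot\mid\alpha)$ satisfying (D1)–(D3) are exactly those produced by confidence transfer with admissible weights. Moreover, (D3) follows from (D1) and (D2).

Hsia states the theorem without admissibility, so let us check that nothing has been lost. If $p_1>0$ or $\Pi(\alpha)=1$, all weights are admissible, and our characterization is exactly his.

In every other case his statement is false. Suppose that $p_1=0$ and $\Pi(\alpha)<1$. Take Yager's choice $c_1=1-\Pi(\alpha)$, and let $\omega\in\alpha$ have $\pi(\omega)=0$. Then

$$\Pi(\alpha\wedge\omega)=0=\Pi(\alpha\wedge\bot),\qquad\text{but}\qquad G(\omega)=c_1>0=G(\bot),$$

contrary to (I). For instance, if $\alpha$ consists of two worlds with possibilities $0$ and $\frac12$, this choice raises them to $\frac12$ and $1$, whereas (D2) forces $0$ and $1$. The slip lies in Hsia's final restatement for distributions, since the focal elements in his derivation contain no impossible worlds.

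One can also keep the unrestricted algorithm and weaken (D2) instead. Let $r(\beta)$ be the largest $i\geq 1$ such that $\alpha\wedge\beta$ contains a world of possibility $p_i$, with $r(\beta)=0$ if $\alpha\wedge\beta$ is empty. Then $\Pi(\alpha\wedge\beta)=p_{r(\beta)}$. Replace the premise of (I) by $r(\beta)\le r(\gamma)$. Lemma 2.1 now gives $\Pi(\beta\mid\alpha)=p_{r(\beta)}+g(r(\beta))$, with $g$ non-decreasing on the indices $\{0,\dots,n\}$. Both directions of the proof go through with $g(i)$ in place of $g(p_i)$ and $i\mapsto p_i+g(i)$ in place of $t\mapsto t+g(t)$. Since the indices 0 and 1 are distinct, admissibility is neither obtained nor needed. Thus (D1), the weakened (D2), and (D3) characterize the algorithm exactly as Hsia printed it.

## 3 BELIEF INDEPENDENCE AND THE CHOICE OF A RULE

To choose among confidence transfers, Hsia asks that a rule be able to express independence. Let $\alpha_1,\dots,\alpha_k$ and $\beta_1,\dots,\beta_m$ be two partitions of $\Theta$. Call them *independent* if

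$$\Pi(\alpha_i\mid\beta)=\Pi(\alpha_i)\quad\text{and}\quad\Pi(\beta_j\mid\alpha)=\Pi(\beta_j)$$

for all $i$ and $j$. Here $\alpha$ ranges over the disjunctions of $\alpha_i$'s, and $\beta$ over the disjunctions of $\beta_j$'s, that have positive possibility. Hsia [94, Theorem 3.1] shows that under Dempster's rule the independent joint is the product of the marginals.

Very little about multiplication is needed for this. Let $T:[0,1]^2\to[0,1]$ be commutative, with $T(x,0)=0$. Suppose that for each $y>0$, the map $x\mapsto T(x,y)$ is an increasing bijection from $[0,1]$ onto $[0,y]$. Following the approach that goes back to Hisdal [78], define $\Pi(\beta\mid\alpha)$, for $\Pi(\alpha)>0$, as the unique solution of

$$T\big(\Pi(\beta\mid\alpha),\Pi(\alpha)\big)=\Pi(\alpha\wedge\beta). \tag{V}$$

Dempster's rule is the case $T(x,y)=xy$, and in that case the next theorem is Hsia's. Factorizations of this kind are familiar for triangular norms [Fonck 94; de Cooman 97], and we claim no novelty for the general form.

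**Theorem 3.1. (Independence as factorization)**

Under rule (V), the two partitions are independent if and only if $\Pi(\alpha_i\wedge\beta_j)=T(\Pi(\alpha_i),\Pi(\beta_j))$ for all $i$ and $j$.

**Proof:** ($\Rightarrow$) If $\Pi(\beta_j)=0$, both sides vanish. Otherwise, substitute $\Pi(\alpha_i\mid\beta_j)=\Pi(\alpha_i)$ in (V).

($\Leftarrow$) Since $T$ is non-decreasing in each argument, taking maxima gives $\Pi(\alpha\wedge\beta)=T(\Pi(\alpha),\Pi(\beta))$ for all non-empty disjunctions $\alpha$ and $\beta$. Both independence equations follow, because $T$ is commutative and (V) has only one solution. □

If every $\alpha_i\wedge\beta_j$ is satisfiable, then any marginal distributions $(a_i)$ and $(b_j)$ have such a joint. Indeed, give each world of $\alpha_i\wedge\beta_j$ the value $T(a_i,b_j)$, and use $T(x,1)=T(1,x)=x$ to recover the marginals. By the theorem, the possibilities of the cells $\alpha_i\wedge\beta_j$ are uniquely determined.

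When is (V) a confidence transfer? It always satisfies (D1), since it applies an increasing bijection from $[0,\Pi(\alpha)]$ onto $[0,1]$ to $\Pi(\alpha\wedge\beta)$. Its gain is $x-T(x,\Pi(\alpha))$, where $x=\Pi(\beta\mid\alpha)$. By (I) and Theorem 2.2, it is therefore enough that $x-T(x,y)$ be non-decreasing in $x$ for every $y>0$.

Multiplication has this property, and so does the well-known Hamacher product (see [Klement, Mesiar and Pap 00]):

$$H(x,y)=\frac{xy}{x+y-xy},\qquad H(0,0)=0.$$

It is commutative, with $H(x,0)=0$ and $H(1,y)=y$, and for $y>0$ we have

$$0<\frac{\partial H}{\partial x}=\left(\frac{y}{y+x(1-y)}\right)^2\le1.$$

So $H$ meets all our conditions on $T$ and defines a confidence transfer. This rule is not Dempster's: for $\Pi(\alpha)=\frac12$ and $\Pi(\alpha\wedge\beta)=\frac13$, it gives $\Pi(\beta\mid\alpha)=\frac12$ rather than $\frac23$.

## 4 CONCLUSION

Axiom (D2) says that the gain is a non-decreasing function, and confidence transfer describes that same function by its increments. This proves Hsia's characterization wherever it is true, gives the correct statement in the remaining case, and removes one axiom.

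Hsia left open whether Dempster's rule is the only confidence transfer that supports belief independence. If support means that given marginals have a unique independent joint, the answer is no, as the Hamacher rule shows. That rule passes the existence test by which he rejects the minimum rule and Yager's rule. The example does not address the stricter reading, on which the joint is required to be the ordinary product.

## References

Benferhat, S. and Kreinovich, V. (2016). Why min-based conditioning. Technical Report UTEP-CS-15-99a, University of Texas at El Paso.

de Cooman, G. (1997). Possibility theory I–III. *International Journal of General Systems* 25, 291–371.

Fonck, P. (1994). Conditional independence in possibility theory. In *Proceedings of the Tenth Conference on Uncertainty in Artificial Intelligence*, 221–226. arXiv:1302.6806.

Gärdenfors, P. and Makinson, D. (1994). Nonmonotonic inference based on expectations. *Artificial Intelligence* 65, 197–245.

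Hisdal, E. (1978). Conditional possibilities, independence and noninteraction. *Fuzzy Sets and Systems* 1, 283–297.

Houssineau, J. and Chérief-Abdellatif, B.-E. (2026). From Bayes' rule to Bayes rules: optimal information processing and axiomatic foundations beyond probability. arXiv:2607.08019.

Hsia, Y.-T. (1994). Possibilistic conditioning and propagation. In *Proceedings of the Tenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1302.6820.

Klement, E. P., Mesiar, R. and Pap, E. (2000). *Triangular Norms*. Kluwer.

Shafer, G. (1976). *A Mathematical Theory of Evidence*. Princeton University Press.

Vejnarová, J. (1999). Conditional independence relations in possibility theory. In *Proceedings of the First International Symposium on Imprecise Probabilities and Their Applications*, Ghent.

Zadeh, L. A. (1978). Fuzzy sets as a basis for a theory of possibility. *Fuzzy Sets and Systems* 1, 3–28.
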